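\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\title{Best Continuous Solutions of Tropical Optimization Problems with Application to Just-in-Time Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\spn}{sp}

\begin{document}

\maketitle

\begin{abstract}
The span seminorm of a max-plus product $\bm{A}\bm{x}$ is known to be minimized by a vector given in closed form. We ask what a closed form, or any solution that is continuous in $\bm{A}$, can achieve for other measures of dispersion. The best approximation ratio is shown to equal the supremum of the measure over the tropical convex hull of its unit ball. For all symmetric measures at once, this ratio is attained by the known solution for the span. For the variance in dimension $n$, it equals $\lfloor(n+1)^{2}/4\rfloor/n$. Among seminorms, only weighted spans have a continuous exact solution. Choosing the best of $k\leq n$ continuous solutions reduces the ratio for the variance to $n/\sqrt{k}$, up to factors logarithmic in $k$. The results are applied to just-in-time scheduling and illustrated numerically.
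\\

\textbf{Key-Words:} tropical optimization problem, span seminorm, continuous selection, approximation ratio, project scheduling.
\\

\textbf{MSC (2020):} 15A80, 90C24, 41A65, 54C65, 90B35
\end{abstract}

\section{Introduction}

An attractive feature of tropical mathematics is that it solves some nonsmooth and nonconvex optimization problems by a single formula. An example is the minimization of the span seminorm, the difference between the largest and the smallest component, over the image of a max-plus matrix. Butkovi\v{c} and Tam \cite{ButkovicTam} solved this problem in the context of machine scheduling. Krivulin \cite{Krivulin2013} gave a solution in vector form to a more general problem, and used it to make the activities of a project finish as nearly together as possible. The full solution set and further constraints are treated in \cite{Krivulin2015}. Geometrically, the solution is the canonical projection onto a semimodule, which is a best approximation in Hilbert's projective metric \cite{CGQ,AGNS}.

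The span is only one of the measures of dispersion used in scheduling. Others are the variance, the total earliness and tardiness, and the total of pairwise differences \cite{BakerScudder,Kanet}. Less is known about their minimization over the image of a matrix. Hook \cite{Hook} showed that max-plus least squares problems can have several isolated minima and that testing local optimality is NP-hard. Com\u{a}neci \cite{Comaneci} studied one-sided monotone measures, whose sublevel sets are tropically convex.

In this paper, we ask whether the span is special in having an explicit solution, and how good an explicit solution can be for any other criterion. We use only one property of tropical formulas, their continuity in the data, so our lower bounds hold for formulas of any length. The answers are as follows.
\begin{enumerate}
\item For every criterion, the best ratio of a continuous solution equals a geometric constant of its unit ball (Theorem~\ref{T-price}).
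\item The solution of \cite{ButkovicTam,Krivulin2013} attains this constant for \emph{every} symmetric criterion (Theorem~\ref{T-sym}). Thus no formula designed for the variance has a better worst-case ratio than the formula designed for the span.
\item A seminorm has a continuous exact solution if and only if it is a weighted span, and then it has an explicit one (Theorem~\ref{T-norms}).
\item For the variance, the best of $k\leq n$ continuous solutions can achieve the ratio $n/\sqrt{k}$ and no better, and a bounded ratio takes $n^{2}$ solutions. Both statements hold up to logarithmic factors (Theorems~\ref{T-lower} and~\ref{T-upper}).
\end{enumerate}

The best ratio of a continuous algorithm is the topological stability ratio of \cite{MSVW}, where it is studied for spanning trees. Continuous near-best approximation in normed spaces is examined in \cite{KKV}, and counting continuous branches goes back to Smale \cite{Smale}. To our knowledge, none of these quantities has been determined for the problem considered here. Our lower bounds mostly rest on Brouwer's theorem. The upper bounds use partitions of unity in the manner of Michael's selection theorem, which has a max-plus version \cite{Zarichnyi}.

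Section~\ref{S-ME} describes the scheduling problem, and Section~\ref{S-PR} fixes the notation. The main results are proved in Section~\ref{S-OP}. Section~\ref{S-OSP} returns to scheduling and gives numerical examples.

\section{Motivating Example}\label{S-ME}

We use the model of \cite{Krivulin2013}. A project has $n\geq2$ activities, and activity $i$ starts at time $x_{i}$ and finishes at time $y_{i}$. Start-finish lags $c_{ij}$ and start-start lags $d_{ij}$ are given, with $-\infty$ for an absent lag. For a measure of dispersion $\varphi$, the problem is to
\begin{equation}
\begin{aligned}
&\text{minimize}&&\varphi(y_{1},\ldots,y_{n}),\\
&\text{subject to}&&\max_{j}(x_{j}+c_{ij})=y_{i},\quad\max_{j}(x_{j}+d_{ij})\leq x_{i},\quad i=1,\ldots,n.
\end{aligned}
\label{P-sched}
\end{equation}

The measure in \cite{Krivulin2013} is the span $\spn(\bm{y})=\max_{i}y_{i}-\min_{i}y_{i}$. It does not distinguish one early activity from many. When every deviation has a cost, more suitable measures are
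$$
V(\bm{y})=\min_{t}\sum_{i}(y_{i}-t)^{2},
\quad
M(\bm{y})=\min_{t}\sum_{i}|y_{i}-t|,
\quad
G(\bm{y})=\sum_{i<j}|y_{i}-y_{j}|,
$$
where $t$ plays the role of a freely chosen common due date. We call $V$ the variance, since the factor $1/n$ does not affect ratios.

A planner may want a formula for the schedule. Even without one, the planner may require that a small revision of the lags cause only a small change in the schedule. We determine what this requirement costs.

\section{Preliminary Results}\label{S-PR}

\subsection{Matrix Algebra}

We work over the semifield $\R_{\max,+}$ and write $\oplus$ for the componentwise maximum. Products that involve a matrix are tropical, so that $(\bm{A}\bm{x})_{i}=\max_{j}(a_{ij}+x_{j})$. \emph{All other arithmetic is conventional.} In particular, $\lambda\bm{y}$ is the usual scalar multiple, and the shift $\bm{y}+t$ adds $t$ to every component. We put $t_{+}=\max(t,0)$ and denote the Euclidean norm by $\|\cdot\|$. The vector $\bm{0}=(0,\ldots,0)^{T}$ consists of tropical identities.

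A matrix is regular if every row and every column has a finite entry. The conjugate transpose of a real vector is $\bm{q}^{-}=-\bm{q}^{T}$. For a regular matrix $\bm{A}$, the vector $(\bm{q}^{-}\bm{A})^{-}$ has components $\min_{i}(q_{i}-a_{ij})$ and is the greatest solution of $\bm{A}\bm{x}\leq\bm{q}$. Hence
$$
P_{\bm{A}}(\bm{q})=\bm{A}(\bm{q}^{-}\bm{A})^{-}
$$
is the greatest vector of the form $\bm{A}\bm{x}$ that does not exceed $\bm{q}$. According to \cite{Krivulin2013}, the minimum of $\spn(\bm{A}\bm{x})$ is attained at
$$
\bm{x}^{0}(\bm{A})=(\bm{0}^{T}\bm{A})^{-}.
$$

\subsection{Criteria}

A \emph{criterion} is a continuous function $\varphi\colon\R^{n}\to[0,\infty)$ that is invariant under shifts, vanishes exactly on constant vectors, and is positively homogeneous of some degree $p>0$. Convexity is not assumed. A criterion is \emph{symmetric} if it is invariant under permutations of the components. By compactness, there is a constant $\omega>0$ such that
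$$
\omega^{-1}\spn(\bm{y})\leq\varphi(\bm{y})^{1/p}\leq\omega\spn(\bm{y}).
$$

For each integer $\ell\geq1$, we define
$$
\kappa_{\ell}(\varphi)=\sup\{\varphi(\bm{v}_{1}\oplus\cdots\oplus\bm{v}_{\ell})\mid\varphi(\bm{v}_{1})\leq1,\ldots,\varphi(\bm{v}_{\ell})\leq1\}.
$$
This number is finite because $\spn(\bm{u}\oplus\bm{v})\leq\max(\spn(\bm{u}),\spn(\bm{v}))$. By homogeneity,
\begin{equation}
\varphi(\bm{v}_{1}\oplus\cdots\oplus\bm{v}_{\ell})\leq\kappa_{\ell}(\varphi)\max_{j}\varphi(\bm{v}_{j}).
\label{I-kappa}
\end{equation}
A tropical sum needs at most one summand per component, so $\kappa_{\ell}=\kappa_{n}$ for $\ell\geq n$. We write $\kappa=\kappa_{n}$. This is the supremum of $\varphi$ over the tropical convex hull of the unit ball $\{\varphi\leq1\}$.

\subsection{Continuous Rules}

Given a criterion $\varphi$ and a matrix $\bm{A}\in\R^{n\times n}$, we denote
$$
\mu(\bm{A})=\inf_{\bm{x}\in\R^{n}}\varphi(\bm{A}\bm{x}).
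$$
Each column of $\bm{A}$ has the form $\bm{A}\bm{x}$, so $\mu(\bm{A})$ is at most the value of $\varphi$ on any column.

A \emph{rule} is a continuous map $\bm{x}\colon\R^{n\times n}\to\R^{n}$. Any real vector obtained from $\bm{A}$ and constants by tropical sums, products, real powers and conjugate transposition defines a rule. Indeed, by induction, every scalar subexpression is either identically $-\infty$ or finite and continuous. This covers traces, spectral radii and the star operator.

The \emph{ratio} of a list of rules $\bm{x}^{1},\ldots,\bm{x}^{k}$ is the least $\rho\geq1$ such that
$$
\min_{1\leq\nu\leq k}\varphi(\bm{A}\bm{x}^{\nu}(\bm{A}))\leq\rho\,\mu(\bm{A})
\quad\text{for all }\bm{A}\in\R^{n\times n},
$$
and is infinite if there is no such $\rho$. Let $R_{k}(\varphi)$ be the infimum of the ratios of all lists of $k$ rules. A single rule with ratio $1$ is called \emph{exact}.

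\begin{lemma}\label{L-mu}
The function $\mu$ is continuous. The infimum $\mu(\bm{A})$ is attained at a vector $\bm{x}^{0}(\bm{A})+\mu(\bm{A})^{1/p}\bm{z}$ with $\bm{z}\in[0,\omega]^{n}$.
\end{lemma}
\begin{proof}
Let $L(\bm{A})$ be the difference between the largest and the smallest entry of $\bm{A}$. Any $\bm{y}=\bm{A}\bm{x}$ satisfies $\spn(\bm{y})\leq L(\bm{A})$ and $P_{\bm{A}}(\bm{y})=\bm{y}$. Therefore $\mu(\bm{A})$ is the minimum of the jointly continuous function $\varphi(P_{\bm{A}}(L(\bm{A})\bm{q}))$ over $\bm{q}\in[0,1]^{n}$. It is thus attained and continuous.

After a shift, an optimal $\bm{y}$ has components in $[0,\omega\mu^{1/p}]$. The optimal vector $(\bm{y}^{-}\bm{A})^{-}$ then lies between $\bm{x}^{0}$ and $\bm{x}^{0}+\omega\mu^{1/p}$.
\end{proof}

\section{Optimization Problem}\label{S-OP}

\subsection{Sharp Bound for Continuous Rules}

We begin with the lower bound. The next lemma shows that every rule can be forced to return a tropical sum when one of the summands is available.

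\begin{lemma}\label{L-force}
Suppose that $\bm{x}$ is a rule and $\bm{v}_{1},\ldots,\bm{v}_{n}\in\R^{n}$. Denote $\bm{w}=\bm{v}_{1}\oplus\cdots\oplus\bm{v}_{n}$.

Then there is a matrix $\bm{A}$ that has some $\bm{v}_{j}$ as a column and for which $\bm{A}\bm{x}(\bm{A})$ is a shift of $\bm{w}$.
\end{lemma}
\begin{proof}
Take $L>0$ such that $\bm{w}-L\leq\bm{v}_{j}$ for all $j$, and consider the simplex $T=\{\bm{t}\geq\bm{0}\mid\sum_{j}t_{j}=nL\}$. For $\bm{t}\in T$, let $\bm{A}(\bm{t})$ have the columns $\bm{v}_{j}\oplus(\bm{w}-t_{j})$. The tropical sum of these columns is $\bm{w}$. Column $j$ equals $\bm{w}$ if $t_{j}=0$. It equals $\bm{v}_{j}$ if $t_{j}\geq L$, which holds for at least one $j$.

Let $\bm{\xi}=\bm{x}(\bm{A}(\bm{t}))$, and put $e_{j}=\max_{i}\xi_{i}-\xi_{j}$ and $E=\sum_{j}e_{j}$. As in Nash's argument \cite{Nash}, we apply Brouwer's theorem to the continuous self-map
$$
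\bm{t}\mapsto\frac{nL}{nL+E}(\bm{t}+\bm{e})
$$
of $T$. At a fixed point, we have $E\bm{t}=nL\bm{e}$.

If $E=0$, then $\bm{\xi}$ is constant, and $\bm{A}(\bm{t})\bm{\xi}=\bm{w}+\xi_{1}$. If $E>0$, take $j$ with $\xi_{j}$ largest. Then $e_{j}=0$, and so $t_{j}=0$. Column $j$ equals $\bm{w}$ and dominates all other columns, whence $\bm{A}(\bm{t})\bm{\xi}=\bm{w}+\xi_{j}$.
\end{proof}

For the upper bound, we use a theorem of Ostrand \cite{Ostrand}: every open cover of a metric space of covering dimension at most $N$ is refined by an open cover that is the union of $N+1$ families, each consisting of pairwise disjoint sets.

\begin{lemma}\label{L-glue}
If $k\ell>n^{2}$, then $R_{k}(\varphi)\leq\kappa_{\ell}(\varphi)$.
\end{lemma}
\begin{proof}
Fix $\varepsilon>0$, and let $U$ be the open set of matrices with $\mu(\bm{A})>0$. Put $\bm{X}(\bm{A},\bm{z})=\bm{x}^{0}(\bm{A})+\mu(\bm{A})^{1/p}\bm{z}$. We call $\bm{z}$ good for $\bm{A}$ if
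$$
\varphi(\bm{A}\bm{X}(\bm{A},\bm{z}))<(1+\varepsilon)\mu(\bm{A}).
$$
Shifts of good vectors are good. The matrices for which a given $\bm{z}\in[0,\omega]^{n}$ is good form an open set, and these sets cover $U$ by Lemma~\ref{L-mu}. Ostrand's theorem yields an open cover $W_{0},\ldots,W_{n^{2}}$ of $U$ and locally constant maps $\bm{z}_{a}\colon W_{a}\to[0,\omega]^{n}$ such that $\bm{z}_{a}(\bm{A})$ is good for $\bm{A}$.

Take a partition of unity subordinate to this cover and divide it by its pointwise maximum. We get continuous functions $\theta_{a}\colon U\to[0,1]$ with $\max_{a}\theta_{a}=1$, whose closed supports in $U$ lie in $W_{a}$. By Tietze's theorem, the restriction of $\bm{z}_{a}$ to the support of $\theta_{a}$ extends to a continuous map $U\to[0,\omega]^{n}$, again denoted by $\bm{z}_{a}$.

Cover $\{0,\ldots,n^{2}\}$ by nonempty groups $I_{1},\ldots,I_{k}$ of size at most $\ell$, and define
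$$
\bm{x}^{\nu}(\bm{A})=\bm{X}\Bigl(\bm{A},\bigoplus_{a\in I_{\nu}}\bigl(\bm{z}_{a}(\bm{A})+\omega\theta_{a}(\bm{A})\bigr)\Bigr),
\qquad\bm{A}\in U.
$$
Outside $U$, we put $\bm{x}^{\nu}=\bm{x}^{0}$, which is optimal there by Lemma~\ref{L-mu}. The tropical sum is bounded and $\mu$ is continuous, so each $\bm{x}^{\nu}$ is a rule.

For $\bm{A}\in U$, choose a group $I_{\nu}$ that contains an index with $\theta_{a}(\bm{A})=1$. The corresponding summand is at least $\omega$ in every component, so the summands with $\theta_{a}(\bm{A})=0$ can be dropped. At most $\ell$ summands remain, and all of them are good. Since $\bm{z}\mapsto\bm{A}\bm{X}(\bm{A},\bm{z})$ preserves $\oplus$, inequality \eqref{I-kappa} bounds the ratio by $(1+\varepsilon)\kappa_{\ell}$.
\end{proof}

\begin{theorem}\label{T-price}
For every criterion, $R_{1}(\varphi)=\kappa(\varphi)$.
\end{theorem}
\begin{proof}
Suppose that a rule has ratio $\rho<\infty$ and that $\varphi(\bm{v}_{j})\leq1$ for all $j$. The matrix of Lemma~\ref{L-force} has $\mu(\bm{A})\leq1$, and thus $\varphi(\bm{v}_{1}\oplus\cdots\oplus\bm{v}_{n})\leq\rho$. This gives $\kappa\leq R_{1}$. The opposite inequality is Lemma~\ref{L-glue} with $k=1$ and $\ell=n^{2}+1$.
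\end{proof}

\subsection{Symmetric Criteria}

The rules of Lemma~\ref{L-glue} are not explicit, and they depend on $\varphi$ and $\varepsilon$. For symmetric criteria, one explicit rule attains the bound.

\begin{theorem}\label{T-sym}
Suppose that $\varphi$ is a symmetric criterion. Then
$$
\varphi(\bm{A}\bm{x}^{0}(\bm{A}))\leq\kappa(\varphi)\,\varphi(\bm{A}\bm{x})
$$
for all regular $\bm{A}$ and all $\bm{x}\in\R^{n}$, so that $\bm{x}^{0}$ has the least ratio among all rules. Moreover, $\kappa(\varphi)$ is the least number $\sigma$ such that
\begin{equation}
\varphi(\bm{w})\leq\sigma\varphi(\bm{y})
\quad\text{whenever}\quad
\bm{y}\leq\bm{w}\leq\bm{0},\quad\max_{i}y_{i}=0.
\label{I-box}
\end{equation}
\end{theorem}
\begin{proof}
Let $\bm{y}\leq\bm{w}\leq\bm{0}$ and $y_{h}=0$, so that $w_{h}=0$. For each $i$, form $\bm{v}_{i}$ by interchanging components $h$ and $i$ of $\bm{y}$ and then shifting by $w_{i}$. Clearly, $\varphi(\bm{v}_{i})=\varphi(\bm{y})$. Component $i$ of $\bm{v}_{i}$ equals $w_{i}$. Component $h$ equals $y_{i}+w_{i}\leq0=w_{h}$, and any other component $j$ equals $y_{j}+w_{i}\leq w_{j}$. Hence $\bm{w}=\bm{v}_{1}\oplus\cdots\oplus\bm{v}_{n}$, and \eqref{I-kappa} gives $\sigma\leq\kappa$.

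Now take any $\bm{y}=\bm{A}\bm{x}$, shifted to have maximum $0$. Then $\bm{y}\leq P_{\bm{A}}(\bm{0})\leq\bm{0}$, and thus $\varphi(\bm{A}\bm{x}^{0}(\bm{A}))\leq\sigma\varphi(\bm{A}\bm{x})$. The ratio of $\bm{x}^{0}$ is therefore at most $\sigma$. By Theorem~\ref{T-price} it is at least $\kappa$, so $\sigma=\kappa$.
\end{proof}

\begin{corollary}\label{C-const}
The least ratios of rules for $V$, $M$ and $G$ are
$$
\kappa(V)=\frac{1}{n}\left\lfloor\frac{(n+1)^{2}}{4}\right\rfloor,
\qquad
\kappa(M)=\left\lfloor\frac{n}{2}\right\rfloor,
\qquad
\kappa(G)=\frac{1}{n-1}\left\lfloor\frac{n^{2}}{4}\right\rfloor.
$$
\end{corollary}
\begin{proof}
We evaluate $\sigma$ in \eqref{I-box}, with $y_{h}=0$. Since $V$ is convex, we may take $\bm{w}$ to be a vertex of the box between $\bm{y}$ and $\bm{0}$. Then $\bm{w}$ agrees with $\bm{y}$ on a set $S\not\ni h$ and vanishes elsewhere, and we may assume that $s=|S|\geq1$. Let $m$ be the mean of $\bm{y}$ over $S$, and let $Q=\sum_{i\in S}(y_{i}-m)^{2}$. Keeping only the terms indexed by $S\cup\{h\}$ in the definition of $V(\bm{y})$, we obtain
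$$
V(\bm{w})=Q+\frac{s(n-s)}{n}m^{2},
\qquad
V(\bm{y})\geq Q+\frac{s}{s+1}m^{2}.
$$
As $(s+1)(n-s)\geq n$, it follows that $V(\bm{w})\leq(s+1)(n-s)V(\bm{y})/n$. Equality holds if $\bm{y}$ equals $-1$ on $S$ and $-s/(s+1)$ outside $S\cup\{h\}$. Maximization over $s$ gives $\kappa(V)$.

Let $g_{s}$ be the gap between the $s$th and $(s+1)$th smallest components of a vector. Then $\spn=\sum_{s}g_{s}$, $M=\sum_{s}\min(s,n-s)g_{s}$ and $G=\sum_{s}s(n-s)g_{s}$. Since $\spn(\bm{w})\leq\spn(\bm{y})$, the number $\sigma$ is at most the quotient of the largest and the smallest coefficient. This quotient is attained when $\bm{y}=(0,-1,\ldots,-1)^{T}$ and $\bm{w}$ is the vertex with $s=\lfloor n/2\rfloor$.
\end{proof}

\subsection{Seminorms with Exact Rules}

Let $\bm{r}\geq\bm{0}$ have at most one zero component. We define the \emph{weighted span}
$$
\spn_{\bm{r}}(\bm{y})=\max_{i\ne j}\frac{y_{i}-y_{j}}{r_{i}+r_{j}}.
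$$
For $\lambda\geq0$, the inequality $\spn_{\bm{r}}(\bm{y})\leq\lambda$ says that the intervals $[y_{i}-\lambda r_{i},y_{i}+\lambda r_{i}]$ meet pairwise, or equivalently have a common point. For positive $\bm{r}$, we thus have $\spn_{\bm{r}}(\bm{y})=\min_{t}\max_{i}|y_{i}-t|/r_{i}$. The solution for the span extends easily to this case.

\begin{lemma}\label{L-weighted}
Suppose that $\bm{A}$ is a regular matrix. Denote
\begin{equation}
\Delta=\Bigl(\max_{i}\ \min_{j:\,a_{ij}>-\infty}\ \max_{h\ne i}\frac{a_{hj}-a_{ij}}{r_{h}+r_{i}}\Bigr)_{+}.
\label{E-Delta}
\end{equation}

Then $\spn_{\bm{r}}(\bm{A}\bm{x})$ has the least value $\Delta$, which it takes at $\bm{x}=((\Delta\bm{r})^{-}\bm{A})^{-}$.
\end{lemma}
\begin{proof}
Let $\lambda\geq0$. A value at most $\lambda$ is achievable if and only if $-\lambda\bm{r}\leq\bm{A}\bm{x}\leq\lambda\bm{r}$ for some $\bm{x}$, that is, if and only if $P_{\bm{A}}(\lambda\bm{r})\geq-\lambda\bm{r}$. This means that for each $i$ there is a $j$ with $a_{ij}$ finite and $a_{hj}-a_{ij}\leq\lambda(r_{h}+r_{i})$ for all $h$. The condition is equivalent to $\lambda\geq\Delta$.
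\end{proof}

We now show that no further extension to seminorms is possible.

\begin{theorem}\label{T-norms}
Let $\varphi$ be a seminorm that vanishes exactly on constant vectors. Then the following statements hold:
\begin{enumerate}
\item $R_{1}(\varphi)=1$ if and only if $\varphi(\bm{y})=\max_{i\ne j}(y_{i}-y_{j})/\delta_{ij}$ for a metric $\delta$ on $\{1,\ldots,n\}$. If $\varphi$ is symmetric, this means that it is a multiple of the span.
\item An exact rule exists if and only if $\varphi$ is a weighted span.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem~\ref{T-price}, $R_{1}=1$ if and only if the unit ball $K$ is closed under $\oplus$. This lattice property is known to characterize Lipschitz seminorms (see \cite{Rieffel}), and we recall the argument. The seminorms in statement~1 clearly have the property. Conversely, if $K=-K$ is closed under maxima, then it is closed under minima. The numbers $\delta_{ij}=\max_{\bm{y}\in K}(y_{i}-y_{j})$ form a metric, whose nonzero values coincide if $\varphi$ is symmetric. Suppose that $|y_{i}-y_{j}|\leq\delta_{ij}$ for all $i,j$. By scaling and shifting a maximizer, we find $\bm{v}_{ij}\in K$ that agrees with $\bm{y}$ in components $i$ and $j$. Then $\bm{y}=\max_{i}\min_{j\ne i}\bm{v}_{ij}\in K$, which proves statement~1.

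Weighted spans have exact rules by Lemma~\ref{L-weighted}. Suppose now that $\varphi$ has an exact rule, so that it is given by a metric $\delta$. We claim that, for distinct indices,
\begin{equation}
\delta_{ij}+\delta_{hl}=\delta_{ih}+\delta_{jl}=\delta_{il}+\delta_{jh}.
\label{E-four}
\end{equation}
The claim finishes the proof. For $n\geq3$, it makes $r_{i}=(\delta_{ij}+\delta_{ih}-\delta_{jh})/2\geq0$ independent of the choice of distinct $j,h\ne i$, and then $\delta_{ij}=r_{i}+r_{j}$. For $n=2$, we take $r_{1}=r_{2}=\delta_{12}/2$.

If \eqref{E-four} fails, we can renumber the indices so that
\begin{equation}
\delta_{12}+\delta_{34}\leq\delta_{13}+\delta_{24},
\qquad
\delta_{12}+\delta_{34}<\delta_{14}+\delta_{23}.
\label{I-four}
\end{equation}
Adding these inequalities and using $\delta_{14}\leq\delta_{13}+\delta_{34}$ and $\delta_{24}\leq\delta_{23}+\delta_{34}$, we get $\delta_{12}<\delta_{13}+\delta_{23}$. In the same way,
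$$
\delta_{12}<\delta_{14}+\delta_{24},
\qquad
\delta_{34}<\delta_{13}+\delta_{14},
\qquad
\delta_{34}<\delta_{23}+\delta_{24}.
$$
Consider the four open intervals with centers $\delta_{34}-\delta_{12}$, $-\delta_{12}$, $\delta_{34}$, $0$ and respective radii $\delta_{13}$, $\delta_{14}$, $\delta_{23}$, $\delta_{24}$. By the last four inequalities and \eqref{I-four}, they meet pairwise, and so they have a common point $s$. The vector $\bm{z}=(s+\delta_{12},s,\delta_{34},0)^{T}$ then satisfies
$$
z_{1}-z_{2}=\delta_{12},
\qquad
z_{3}-z_{4}=\delta_{34},
\qquad
|z_{i}-z_{j}|<\delta_{ij}\quad(i=1,2;\ j=3,4).
$$

Fix a small $\eta>0$. For $\alpha,\beta\in[0,1]$, we define a matrix $\bm{A}(\alpha,\beta)$. In the first four rows, its first column is $\bm{z}+\eta(\alpha,1,\beta,0)^{T}$, and every other column is $\bm{z}+\eta(\alpha,0,\beta-3,-2)^{T}$. For $i>4$, we use McShane's extension $a_{ij}=\max_{h\leq4}(a_{hj}-\delta_{hi})$. If the first four components of a column satisfy $|y_{i}-y_{h}|\leq\delta_{ih}$, then the extension formula holds for all $i$, and the column lies in $K$. For small $\eta$, this is the case for the first column when $\beta=0$, and for the second when $\alpha=0$. Hence $\mu\leq1$ whenever $\alpha\beta=0$.

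Let $\bm{x}$ be the output of the exact rule, $\bm{y}=\bm{A}(\alpha,\beta)\bm{x}$, and $t=(\max_{j\geq2}x_{j}-x_{1})/\eta$. Direct calculation gives
\begin{align*}
y_{1}-y_{2}&=\delta_{12}+\eta\bigl(\alpha+\max(0,t)-\max(1,t)\bigr),\\
y_{3}-y_{4}&=\delta_{34}+\eta\bigl(\beta+\max(0,t-3)-\max(0,t-2)\bigr).
\end{align*}
For $\alpha>0=\beta$, the condition $\bm{y}\in K$ forces $t<1$. For $\beta>0=\alpha$, it forces $t>2$. This contradicts the continuity of $t$ at $\alpha=\beta=0$.
\end{proof}

\subsection{Lists of Rules for the Variance}

A solution may distinguish several cases and use a different rule in each. However the cases are chosen, a solution with $k$ cases is no better than the list of its rules. We show that the ratio for the variance decreases slowly with $k$.

\begin{theorem}\label{T-lower}
Denote $m=\lfloor n/3\rfloor$ and $h=\lceil\sqrt{k}\rceil$. Then
$$
R_{k}(V)\geq\frac{m}{48h\log_{2}(2h)}.
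$$
\end{theorem}
\begin{proof}
We may assume that $h\leq m$, since otherwise the bound is less than $1$. For $\bm{t}=(t_{gj})\in[0,1]^{h\times m}$, we define the first $m$ columns of a matrix $\bm{A}(\bm{t})$ as follows. Row $i\leq m$ has $1$ in position $i$ and $0$ elsewhere. Next come $h$ blocks of $\lfloor m/h\rfloor$ rows, and every row of block $g$ equals $(-t_{g1},\ldots,-t_{gm})$. The remaining rows, at least $n/3$ in number, have all entries $0$. Columns $m+1,\ldots,n$ repeat column $m$.

Take any $k$ rules. In the output of rule $\nu$ at $\bm{A}(\bm{t})$, replace components $m,\ldots,n$ by their maximum, and shift the result to have maximum $0$. This gives a vector $\bm{\xi}^{\nu}\in\R^{m}$ that is continuous in $\bm{t}$. The corresponding image $\bm{y}^{\nu}$ has the components $y_{j}^{\nu}=(1+\xi_{j}^{\nu})_{+}$ for $j\leq m$, the components $\max_{j}(\xi_{j}^{\nu}-t_{gj})$ in block $g$, and $0$ elsewhere. At most $2n/3$ components are nonzero, so the Cauchy--Schwarz inequality gives
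$$
V(\bm{y}^{\nu})=\|\bm{y}^{\nu}\|^{2}-\frac{1}{n}\Bigl(\sum_{i}y_{i}^{\nu}\Bigr)^{2}\geq\frac{1}{3}\|\bm{y}^{\nu}\|^{2}.
$$

Divide the rules into groups $I_{1},\ldots,I_{h}$ of size at most $h$. Block $g$ will be used against group $I_{g}$. Put
$$
\beta=\frac{m}{16h},
\qquad
E^{\nu}=\sum_{j\leq m}(y_{j}^{\nu})^{2},
\qquad
F_{gj}=\sum_{\nu\in I_{g}}\frac{(y_{j}^{\nu})^{2}}{\max(1,E^{\nu}/\beta)}.
$$
By Brouwer's theorem, there is a point $\bm{t}$ at which $t_{gj}=\min(1,(8F_{gj}-1)_{+})$ for all $g$ and $j$. We fix this point.

Consider a rule $\nu\in I_{g}$. If $E^{\nu}>\beta$, then $\|\bm{y}^{\nu}\|^{2}>\beta$. Otherwise, $\xi_{j}^{\nu}\geq-1/2$ implies $F_{gj}\geq1/4$ and hence $t_{gj}=1$. All components of $\bm{y}^{\nu}$ in block $g$ are then at most $-1/2$, and $\|\bm{y}^{\nu}\|^{2}\geq\lfloor m/h\rfloor/4\geq\beta$. Thus $V(\bm{y}^{\nu})\geq m/(48h)$ for every rule.

It remains to bound the optimum. Since $\sum_{j}F_{gj}\leq h\beta=m/16$, at least half of the entries in each row of $\bm{t}$ are zero. Hence, for any set of rows of $\bm{t}$, some column has zeros in at least half of them. Repeated choice of such a column gives a set $S$ of at most $\log_{2}(2h)$ columns that contains a zero of every row. Put $x_{j}=0$ for $j\in S$, and $x_{j}=-1$ for all other $j\leq n$. Then $\bm{A}(\bm{t})\bm{x}$ is the indicator vector of $S$, and therefore $\mu(\bm{A}(\bm{t}))\leq|S|\leq\log_{2}(2h)$.
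\end{proof}

The exponent of $k$ in this bound cannot be improved. The proof combines threshold rounding, familiar from set covering \cite{Hochbaum}, with a random family of sets known as a disperser \cite{Sipser}.

\begin{theorem}\label{T-upper}
For all $k$, we have $R_{k}(V)\leq\lceil(n^{2}+1)/k\rceil$. If $k\leq n$, then
$$
R_{k}(V)\leq32n\sqrt{\frac{\ln(ek)}{k}}.
$$
\end{theorem}
\begin{proof}
Let $\bm{v}_{1},\ldots,\bm{v}_{\ell}$ have the components $v_{ij}$ and the means $m_{j}$. Then
$$
\bigl(\max_{j}v_{ij}-\max_{j}m_{j}\bigr)^{2}\leq\sum_{j}(v_{ij}-m_{j})^{2}.
$$
Summation over $i$ gives $\kappa_{\ell}(V)\leq\ell$, and the first bound follows from Lemma~\ref{L-glue}.

Now let $k\leq n$. Put $\gamma=\sqrt{\ln(ek)/k}\leq1$, $f=\lceil\gamma n\rceil$ and $g=\lceil\gamma k\rceil\leq f$.

\emph{The sets.} There are sets $S_{1},\ldots,S_{k}\subseteq\{1,\ldots,n\}$ of size at most $3f$ such that every set of $f$ indices is disjoint from fewer than $g$ of them. Indeed, let each $S_{\nu}$ consist of $3f$ independent uniform samples. The probability of failure is at most
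$$
\binom{n}{f}\binom{k}{g}\Bigl(1-\frac{f}{n}\Bigr)^{3fg}
\leq(e/\gamma)^{2f}e^{-3f\gamma^{2}k}
\leq(ek)^{2f}(ek)^{-3f}<1.
$$

\emph{The rules.} The open sets $\{\bm{A}\mid V(\bm{A}\bm{x})<2\mu(\bm{A})\}$, $\bm{x}\in\R^{n}$, cover $U=\{\mu>0\}$. Take a locally finite partition of unity $(\theta_{\bm{x}})$ subordinate to them. For $\bm{A}\in U$, choose $\bm{x}$ with probability $\theta_{\bm{x}}(\bm{A})$, and shift it to a vector $\bm{X}$ for which the components of $\bm{Y}=\bm{A}\bm{X}$ sum to zero. Then always $\|\bm{Y}\|^{2}\leq2\mu$. Define $u_{i}=(\mathsf{E}Y_{i}^{2})^{1/2}$ on $U$, and $u_{i}=0$ outside $U$. We have $\|\bm{u}\|^{2}\leq2\mu$, so $\bm{u}$ is continuous everywhere. Put
$$
\bm{q}=\sqrt{2f}\,\bm{u},
\qquad
\bm{b}=(\bm{q}^{-}\bm{A})^{-}.
$$

On the half-line $\zeta\geq x_{j}^{0}(\bm{A})$, the function $\sum_{i}(a_{ij}+\zeta)_{+}^{2}$ increases strictly from $0$ to $\infty$. Let $\zeta_{j}$ be the point of this half-line where it equals $2\mu$. As a function of $\bm{A}$, this point is locally bounded and has a closed graph, so it is continuous. We define the rules by
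$$
x_{j}^{\nu}=\max(b_{j},\zeta_{j})\quad(j\in S_{\nu}),
\qquad
x_{j}^{\nu}=b_{j}\quad(j\notin S_{\nu}).
$$
Outside $U$, they coincide with $\bm{x}^{0}$ and are optimal. Fix $\bm{A}\in U$, and write $\bm{y}^{\nu}=\bm{A}\bm{x}^{\nu}$.

\emph{Positive components.} Since $\bm{A}\bm{b}\leq\bm{q}$, for every $\nu$ we have
$$
\sum_{i}(y_{i}^{\nu})_{+}^{2}\leq\|\bm{q}\|^{2}+2\mu|S_{\nu}|\leq10f\mu.
$$

\emph{Negative components.} We first note two properties of $\bm{X}$. From $a_{ij}+X_{j}\leq Y_{i}$ and $\|\bm{Y}\|^{2}\leq2\mu$, we get $X_{j}\leq\zeta_{j}$. Furthermore, $b_{j}=q_{h}-a_{hj}$ for some $h$, so that $X_{j}>b_{j}$ implies $Y_{h}>q_{h}$. By Markov's inequality, $\Pr(X_{j}>b_{j})\leq1/(2f)$.

Call row $i$ bad for $\nu$ if $y_{i}^{\nu}<-\sqrt{2}u_{i}$. Suppose that row $i$ is bad for some rule. Then $(\bm{A}\bm{b})_{i}<-\sqrt{2}u_{i}$. Consider the set
$$
T_{i}=\{j\mid a_{ij}+\zeta_{j}\geq-\sqrt{2}u_{i}\}.
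$$
By Markov's inequality, $Y_{i}\geq-\sqrt{2}u_{i}$ with probability at least $1/2$. In that event, an index $j$ with $Y_{i}=a_{ij}+X_{j}$ belongs to $T_{i}$ and satisfies $X_{j}>b_{j}$. The union bound gives $1/2\leq|T_{i}|/(2f)$, that is, $|T_{i}|\geq f$.

Row $i$ can be bad for $\nu$ only if $S_{\nu}$ is disjoint from $T_{i}$. This happens for at most $g-1<\gamma k$ values of $\nu$. By averaging, some rule $\nu$ has at most $\gamma n\leq f$ bad rows.

An optimal image has span at most $\sqrt{2\mu}$, because $V\geq\spn^{2}/2$. Hence all components of $\bm{y}^{\nu}\geq P_{\bm{A}}(\bm{0})$ are at least $-\sqrt{2\mu}$. For the chosen rule, we obtain
$$
V(\bm{y}^{\nu})\leq\|\bm{y}^{\nu}\|^{2}\leq10f\mu+2\|\bm{u}\|^{2}+2f\mu\leq16f\mu.
$$
Finally, $\gamma n\geq1$ implies $f\leq2\gamma n$.
\end{proof}

The two theorems determine $R_{k}(V)$ for $k\leq n$ up to a factor $O(\log^{3/2}(2k))$. They also show that a fixed ratio $\rho>1$ requires at least of the order of $n^{2}/\log^{2}n$ rules, while $n^{2}+1$ rules suffice. For $k=n^{a}$ with $1<a<2$, our bounds do not match, and the order of $R_{k}(V)$ is left open.

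\section{Optimal Scheduling Problem}\label{S-OSP}

\subsection{Solution to Scheduling Problem}

With $\bm{C}=(c_{ij})$ and $\bm{D}=(d_{ij})$, the constraints in \eqref{P-sched} become $\bm{C}\bm{x}=\bm{y}$ and $\bm{D}\bm{x}\leq\bm{x}$. Assume that no cycle of $\bm{D}$ has positive weight, and put $\bm{D}^{\ast}=\bm{I}\oplus\bm{D}\oplus\cdots\oplus\bm{D}^{n-1}$, where $\bm{I}$ is the tropical identity matrix. By \cite[Lemma~1]{Krivulin2013}, the real solutions of $\bm{D}\bm{x}\leq\bm{x}$ are then exactly the vectors $\bm{D}^{\ast}\bm{u}$ with $\bm{u}\in\R^{n}$.

\begin{theorem}\label{T-sched}
Suppose that $\bm{C}$ is regular and that $\bm{D}$ has no cycle of positive weight. Denote $\bm{A}=\bm{C}\bm{D}^{\ast}$. Then the following statements hold for problem \eqref{P-sched}:
\begin{enumerate}
\item For every symmetric criterion, the schedule $\bm{x}=\bm{D}^{\ast}(\bm{0}^{T}\bm{A})^{-}$ is within the factor $\kappa(\varphi)$ of the optimum. No schedule that depends continuously on the lags guarantees a smaller factor.
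\item For $\varphi=\spn_{\bm{r}}$, the schedule $\bm{x}=\bm{D}^{\ast}((\Delta\bm{r})^{-}\bm{A})^{-}$, with $\Delta$ given by \eqref{E-Delta}, is optimal. No other criterion that is a seminorm has an optimal schedule that depends continuously on the lags.
\end{enumerate}
The negative assertions hold even for projects with positive start-finish lags and no start-start constraints.
\end{theorem}
\begin{proof}
The matrix $\bm{A}\geq\bm{C}$ is regular, and the feasible vectors of completion times are the vectors $\bm{A}\bm{u}$. The positive assertions follow from Theorem~\ref{T-sym} and Lemma~\ref{L-weighted}.

Without start-start constraints, we have $\bm{A}=\bm{C}$. Each construction in Lemma~\ref{L-force} and Theorem~\ref{T-norms} uses a rule only on a compact set of real matrices. Adding a large constant to all entries makes these matrices positive and does not change $\varphi(\bm{A}\bm{x})$. This gives the negative assertions.
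\end{proof}

\subsection{Numerical Examples}

We take the project of three activities from \cite{Krivulin2013}, for which
$$
\bm{C}=\begin{pmatrix}4&0&-\infty\\2&3&1\\1&1&3\end{pmatrix},
\quad
\bm{D}^{\ast}=\begin{pmatrix}0&-2&1\\1&0&2\\-1&-3&0\end{pmatrix},
\quad
\bm{A}=\begin{pmatrix}4&2&5\\4&3&5\\2&1&3\end{pmatrix}.
$$

The schedule found there has the completion times $(0,0,-2)^{T}$, with $V=8/3$. Every feasible schedule has $y_{2}-y_{3}=2$, and hence $V\geq2$. The value $2$ is attained at $\bm{x}=(-2,0,-3)^{T}$, which gives $\bm{y}=(2,3,1)^{T}$. The quotient $4/3$ equals $\kappa(V)$ for $n=3$. This project is therefore a worst case for the formula of \cite{Krivulin2013}. By Theorem~\ref{T-sched}, no continuous method guarantees a smaller quotient for all projects of three activities.

Now consider the weighted span with $\bm{r}=(1,3,1)^{T}$, which allows the second activity three times the deviation of the others. The outer maximum in \eqref{E-Delta} is attained at $i=3$, where the three columns give the values $1$, $1/2$ and $1$. Thus $\Delta=1/2$, and Theorem~\ref{T-sched} yields the optimal schedule
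$$
\bm{x}=\begin{pmatrix}-7/2\\-3/2\\-9/2\end{pmatrix},
\qquad
\bm{y}=\begin{pmatrix}1/2\\3/2\\-1/2\end{pmatrix}.
$$
Every activity finishes within $r_{i}/2$ of the common due date $0$, and any other due date is obtained by a shift.

\begin{thebibliography}{99}

\bibitem{AGNS} M.~Akian, S.~Gaubert, V.~Ni\c{t}ic\u{a}, and I.~Singer, ``Best approximation in max-plus semimodules,'' \emph{Linear Algebra Appl.} \textbf{435} (2011) 3261--3296.

\bibitem{BakerScudder} K.~R. Baker and G.~D. Scudder, ``Sequencing with earliness and tardiness penalties: A review,'' \emph{Oper. Res.} \textbf{38} (1990) 22--36.

\bibitem{ButkovicTam} P.~Butkovi\v{c} and K.~P. Tam, ``On some properties of the image set of a max-linear mapping,'' \emph{Contemp. Math.} \textbf{495} (2009) 115--126.

\bibitem{CGQ} G.~Cohen, S.~Gaubert, and J.-P. Quadrat, ``Duality and separation theorems in idempotent semimodules,'' \emph{Linear Algebra Appl.} \textbf{379} (2004) 395--422.

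\bibitem{Comaneci} A.~Com\u{a}neci, ``Tropical convexity in location problems,'' arXiv:2307.04465.

\bibitem{Hochbaum} D.~S. Hochbaum, ``Approximation algorithms for the set covering and vertex cover problems,'' \emph{SIAM J. Comput.} \textbf{11} (1982) 555--556.

\bibitem{Hook} J.~Hook, ``Linear regression over the max-plus semiring: algorithms and applications,'' arXiv:1712.03499.

\bibitem{KKV} P.~C. Kainen, V.~K\r{u}rkov\'{a}, and A.~Vogt, ``Geometry and topology of continuous best and near best approximations,'' \emph{J. Approx. Theory} \textbf{105} (2000) 252--262.

\bibitem{Kanet} J.~J. Kanet, ``Minimizing variation of flow time in single machine systems,'' \emph{Management Sci.} \textbf{27} (1981) 1453--1459.

\bibitem{Krivulin2013} N.~Krivulin, ``Explicit solution of a tropical optimization problem with application to project scheduling,'' in \emph{Mathematical Methods and Optimization Techniques in Engineering}, WSEAS Press, 2013, pp.~39--45; arXiv:1303.5457.

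\bibitem{Krivulin2015} N.~Krivulin, ``Algebraic solution of tropical optimization problems via matrix sparsification with application to scheduling,'' arXiv:1504.02602.

\bibitem{MSVW} W.~Meulemans, B.~Speckmann, K.~Verbeek, and J.~Wulms, ``A framework for algorithm stability,'' arXiv:1704.08000.

\bibitem{Nash} J.~Nash, ``Non-cooperative games,'' \emph{Ann. of Math.} \textbf{54} (1951) 286--295.

\bibitem{Ostrand} P.~A. Ostrand, ``Dimension of metric spaces and Hilbert's problem 13,'' \emph{Bull. Amer. Math. Soc.} \textbf{71} (1965) 619--622.

\bibitem{Rieffel} M.~A. Rieffel, ``Metrics on state spaces,'' \emph{Doc. Math.} \textbf{4} (1999) 559--600.

\bibitem{Sipser} M.~Sipser, ``Expanders, randomness, or time versus space,'' \emph{J. Comput. System Sci.} \textbf{36} (1988) 379--383.

\bibitem{Smale} S.~Smale, ``On the topology of algorithms, I,'' \emph{J. Complexity} \textbf{3} (1987) 81--89.

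\bibitem{Zarichnyi} M.~Zarichnyi, ``Michael selection theorem for max-plus compact convex sets,'' \emph{Topology Proc.} \textbf{31} (2007) 677--681.

\end{thebibliography}

\end{document}
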